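\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{amsthm}

\newcommand{\mat}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Constant-Gap Capacity of the $K$-User MIMO Interference Channel with a Well-Conditioned Relay as Strong as the Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $K$-user Gaussian MIMO interference channel with a causal full-duplex multi-antenna relay is considered. It is assumed that, up to a factor $\kappa$, the relay can separate the users spatially and its links are as strong as the aggregate interference. The direct links are arbitrary, and no symmetry or genericity is required. The capacity region is determined to within $\frac{M}{2}(17+3\log M+7\log\kappa)$ bits per user, where $M$ bounds the number of antennas of each source and destination. For given $\kappa$, this gap depends neither on the gains and powers nor on the number of users. The upper bound charges every receiver for the part of the interference that the relay cannot predict. The matching scheme neutralizes the predictable part and forwards a description of the rest. For single-antenna users, an explicit polyhedron is within $9+\log K+4\log\kappa$ bits per user. For $K\geq3$, a gap of order $\log\kappa$ is shown to be unavoidable for any formula that is insensitive to small relative changes of the direct gains.
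\end{abstract}

\section{Introduction}

A relay shared by several transmit-receive pairs can forward their messages, and it can also act on the interference between them. The basic model for this situation is the interference channel (IC) with a causal full-duplex relay (IC-FDR) \cite{SahinErkip,Maric}. It contains both the IC and the relay channel. A natural goal is therefore the one reached in \cite{ETW} for the two-user IC, namely the capacity region to within a constant number of bits.

For two users and single antennas, Chaaban and Sezgin \cite{CS} derived two genie-aided sum-rate bounds and compared them with a decode and forward scheme. Their gap grows with the ratio of the source-relay gain to the cross gain. The generalized degrees of freedom (GDoF) of the symmetric two-user channel were found later in \cite{CS2,GCS}. Constant-gap results for two users were obtained for a class of channels whose relay observes one source only \cite{Bassi}, and for a weak relay that transmits out of band \cite{ZhouYu}.

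Much less is known for $K\geq3$ users. Without a relay, even the degrees of freedom (DoF) depend on arithmetic properties of the gains \cite{EO}. Constant-gap results cover special topologies \cite{BPT,Cyclic}, the regime where interference can be treated as noise \cite{TIN}, and the symmetric channel outside an outage set of gains \cite{OEN}. With causal relays, a fully connected network of single-antenna users has at most $K/2$ DoF \cite{CJ}. The work closest to ours is that of Tannious and Nosratinia \cite{TN}. They showed that a $K$-antenna relay attains $K/2$ DoF, and that it attains $K$ DoF if its power is the square of the source power. We know of no earlier constant-gap result for a fully connected IC-FDR with more than two users.

In this paper, we determine the whole capacity region of the $K$-user MIMO IC-FDR to within a constant gap, under two assumptions on the relay. It must be able to separate the users spatially, and its links must be as strong as the aggregate interference. Both are quantified by one number $\kappa$ in Definition~\ref{Def:Regular}. The gap depends only on $\kappa$ and on the number of antennas per user (Theorem~\ref{Thm:Gap}). For single-antenna users it is $8.5+3.5\log\kappa$ bits per user, for every $K$. The relay links may be far weaker than the direct links, so the result is not confined to networks that are effectively two-hop. Separation needs at least one relay antenna per user that the relay hears, so the single-antenna relay of \cite{CS} is not covered.

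For single-antenna users we also give the region in closed form, with a gap logarithmic in $K$ and $\kappa$ (Theorem~\ref{Thm:Scalar}). It has one inequality for each path and each cycle of interfering links. The shortest path and the shortest cycle correspond to the two bounds of \cite{CS}. The term that made the gap in \cite{CS} grow appears here as part of the approximate capacity itself. Finally, we show that neither assumption can simply be dropped (Theorem~\ref{Thm:Necessary}).

The upper bound develops the causality argument of \cite{CS}. It is evaluated with a version of the entropy inequality of Anantharam, Jog and Nair \cite{AJN}. The scheme uses block Markov encoding \cite{CoverElGamal}, private messages at the noise level \cite{ETW}, neutralization of decoded signals \cite{TN,GCS}, and backward decoding \cite{Willems}. To close the gap, the relay also sends each receiver a quantized version of the total interference that it could not neutralize in the previous block. This step is related to interference forwarding \cite{Maric} and to the use of strictly causal state information in \cite{LS}. It removes the need to align or decode interfering codewords at the receivers.

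We write $x^n=(x(1),\dots,x(n))$ and $x^+=\max\{x,0\}$. Logarithms are binary, and $\|\cdot\|$ is the Euclidean or the operator norm. We put $C(\mat{A})=\frac12\log\det(\mat{I}+\mat{A})$ and $h_G(\mat{A})=\frac12\log\det(2\pi e\mat{A})$. If $\mat{A}\succeq0$ has rank at most $M$ and $\lambda\geq1$, then
\begin{equation}
\label{Scaling}
C(\lambda\mat{A})\leq C(\mat{A})+\tfrac{M}{2}\log\lambda.
\end{equation}

\section{Model}

There are $K\geq2$ source-destination pairs, with at most $M$ antennas per node, and one relay with $Q$ antennas. Source $i$ has a message $W_i$ for destination $i$. The messages are independent, and $W_i$ is uniform on $\{1,\dots,2^{nR_i}\}$. At time $k$, the real channel outputs are
\begin{align*}
Y_i(k)&=\sum_{j=1}^K\mat{H}_{ji}X_j(k)+\mat{F}_iX_r(k)+Z_i(k),\\
Y_r(k)&=\sum_{j=1}^K\mat{G}_jX_j(k)+Z_r(k).
\end{align*}
The matrices are fixed and known to all nodes, and all noise components are independent $\mathcal{N}(0,1)$. The codeword $X_j^n$ is a function of $W_j$, and $X_r(k)$ is a function of $Y_r^{k-1}$. Transmit powers are absorbed into the matrices, so that $\frac1n\sum_k\E\|X_j(k)\|^2\leq1$ for $j\in\{1,\dots,K,r\}$. Destination $i$ estimates $W_i$ from $Y_i^n$. The capacity region $\mathcal{C}$ is the closure of the set of rate tuples for which the error probability can be made to vanish.

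\begin{definition}
\label{Def:Regular}
Let $\kappa\geq1$. The relay is \emph{$\kappa$-regular} if the following two conditions hold.

\emph{Separation:} For all vectors $x_1,\dots,x_K$,
\begin{equation}
\label{Separation}
\frac1\kappa\sum_j\|\mat{G}_jx_j\|^2\leq\Big\|\sum_j\mat{G}_jx_j\Big\|^2\leq\kappa\sum_j\|\mat{G}_jx_j\|^2,
\end{equation}
and the same is true with $\mat{F}_j^T$ in place of $\mat{G}_j$.

\emph{Strength:} For $j\neq i$ one can write $\mat{H}_{ji}=\mat{A}_{ji}\mat{G}_j=\mat{F}_i\mat{B}_{ji}$, where
\begin{equation}
\label{Strength}
\max_i\sum_{j\neq i}\|\mat{A}_{ji}\|^2\leq\kappa,\qquad\sum_i\sum_{j\neq i}\|\mat{B}_{ji}\|^2\leq\kappa.
\end{equation}
\end{definition}

Condition (\ref{Separation}) concerns only the angles between the users as seen from the relay. Condition (\ref{Strength}) says that, up to the factor $\kappa$, the relay hears the interference as well as each destination does, and has the power to reproduce it at all destinations. For single-antenna users it reads
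$$\max_i\sum_{j\neq i}\frac{h_{ji}^2}{\|\mat{G}_j\|^2}\leq\kappa,\qquad\sum_i\sum_{j\neq i}\frac{h_{ji}^2}{\|\mat{F}_i\|^2}\leq\kappa.$$
The definition does not involve the direct links $\mat{H}_{ii}$. It is preserved if any relay link is scaled up, or if all powers are multiplied by a common factor. It holds for some finite $\kappa$ whenever $[\mat{G}_1\cdots\mat{G}_K]$ and $[\mat{F}_1^T\cdots\mat{F}_K^T]$ have full column rank.

\begin{lemma}
\label{Lemma:ZF}
Let $\boldsymbol\Pi_i$ be the orthogonal projection onto the row space of $\mat{F}_i$. Separation implies the following.
\begin{enumerate}
\item There are matrices $\mat{L}_j$ with $\|\mat{L}_j\|^2\leq\kappa$, $\mat{L}_j\mat{G}_j=\mat{G}_j$, and $\mat{L}_j\mat{G}_i=0$ for $i\neq j$.
\item There is a linear map $x=\Phi(w_1,\dots,w_K)$ such that $\mat{F}_ix=\mat{F}_iw_i$ for all $i$ and $\|x\|^2\leq\kappa\sum_i\|w_i\|^2$.
\item $\sum_i\|\boldsymbol\Pi_ix\|^2\leq\kappa\|x\|^2$ for all $x$.
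\end{enumerate}
\end{lemma}
\begin{proof}
Let the columns of $\mat{E}_j$ be an orthonormal basis of the range of $\mat{G}_j$. By (\ref{Separation}), $\mat{E}=[\mat{E}_1\cdots\mat{E}_K]$ has full column rank and singular values in $[\kappa^{-1/2},\kappa^{1/2}]$. Take $\mat{L}_j$ to be $\mat{E}_j$ times the $j$th block row of the pseudo-inverse $\mat{E}^\dagger$. Now form $\mat{E}$ from the $\mat{F}_j^T$ instead. The second claim follows by applying $(\mat{E}^T)^\dagger$ to the stacked vectors $\mat{E}_i^Tw_i$. The third is $\|\mat{E}^Tx\|^2\leq\kappa\|x\|^2$.
\end{proof}

\section{Known Upper Bounds}

We recall the bounds that motivate our approach. They are not used in the proofs. Let $K=2$ and $M=Q=1$, with nonnegative gains $\mat{G}_j=h_{jr}$ and $\mat{F}_i=h_{ri}$.

\begin{lemma}[\cite{CS}]
\label{Lemma:CS}
Every achievable rate pair satisfies
\begin{align*}
R_1+R_2\leq{}&C\left(\frac{h_{22}^2}{1+\max\{h_{21}^2,h_{2r}^2\}}\right)+C\left(\frac{h_{2r}^2}{h_{21}^2}\right)\\
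&+C\Big(\big(h_{r1}+(h_{11}^2+h_{21}^2)^{1/2}\big)^2\Big).
\end{align*}
\end{lemma}

The second bound of \cite{CS} is the maximum over Gaussian inputs of
\begin{equation}
\label{CSTwo}
C(\Theta_{12})+C(\Theta_{21})+C\left(\frac{h_{1r}^2}{h_{12}^2}\right)+C\left(\frac{h_{2r}^2}{h_{21}^2}\right),
\end{equation}
where $\Theta_{ji}$ is the variance of $Y_i-Z_i$ given a noisy copy of $X_i$. Both bounds use the causality of the relay to cancel an entropy at one receiver against an entropy at the other. With many users and antennas, several sources share the signal space of each receiver, and there is no such pairing. We therefore keep these entropies as variables, and then constrain all of them together.

\section{New Upper Bounds}

A \emph{power allocation} $\zeta$ consists of matrices $0\preceq\mat{P}_j\preceq\mat{I}$ for the sources and numbers $q_i\geq0$ with $\sum_iq_i\leq1$ for the relay. Put $\mat{D}_j=(\mat{I}+\mat{G}_j^T\mat{G}_j)^{-1}$, and note that $\mat{D}_j\preceq\mat{I}$ and $\mat{G}_j\mat{D}_j\mat{G}_j^T\preceq\mat{I}$. Define
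\begin{align*}
r_i&=C(\mat{G}_i\mat{P}_i\mat{G}_i^T),\\
J_i&=C\big(\textstyle\sum_{j\neq i}\mat{H}_{ji}\mat{P}_j\mat{H}_{ji}^T\big),\\
a_i&=C(\mat{H}_{ii}\mat{D}_i\mat{H}_{ii}^T),\\
b_i&=C(\mat{H}_{ii}\mat{H}_{ii}^T+q_i\mat{F}_i\mat{F}_i^T),\\
c_i&=C(\mat{H}_{ii}\mat{D}_i\mat{H}_{ii}^T+q_i\mat{F}_i\mat{F}_i^T),
\end{align*}
and
\begin{equation}
\label{Rho}
\rho_i(\zeta)\triangleq\min\{a_i+r_i,\ b_i-J_i,\ c_i+r_i-J_i\}.
\end{equation}
One may think of $\mat{P}_j$ as the covariance of the part of $X_j$ that is new to the relay. Then $r_i$ is the rate at which the relay learns about $W_i$, and $J_i$ is the cost at destination $i$ of the new parts of the other signals.

\begin{theorem}
\label{Thm:Upper}
Let the relay be $\kappa$-regular. For every $R\in\mathcal{C}$ there is a power allocation $\zeta$ such that, for all $i$,
$$R_i\leq\rho_i(\zeta)+\Delta_1,\qquad\Delta_1\triangleq\tfrac{M}{2}\log(128M\kappa^2).$$
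\end{theorem}

We need a single Gaussian input that is at least as good as a given input at all sources and all receivers. The next lemma provides it. It is a constrained form of the inequality in \cite{AJN}, stated as a Gaussian comparison in the spirit of \cite{AC}. The proof uses the Fisher information method of \cite{CCE}.

\begin{lemma}
\label{Lemma:Gauss}
Let $X_1,\dots,X_K$ have finite second moments and be conditionally independent given $U$. Let
$$S_j=X_j+\tilde Z_j,\qquad V_i=\sum_{j\neq i}\mat{H}_{ji}S_j+Z_i'.$$
Here the $\tilde Z_j$ are nondegenerate Gaussian vectors, independent of each other and of $(U,X)$. Each $Z_i'\sim\mathcal{N}(0,\boldsymbol\Lambda_i)$, $\boldsymbol\Lambda_i\succ0$, is independent of $(U,X,\tilde Z)$. Then there are matrices $\mat{T}_j\succ0$ such that, for all $i$ and $j$,
\begin{gather*}
\tr\mat{T}_j\leq\E\|S_j\|^2,\qquad h(S_j|U)\leq h_G(\mat{T}_j),\\
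h(V_i|U)\geq h_G(\boldsymbol\Gamma_i),\qquad\boldsymbol\Gamma_i\triangleq\boldsymbol\Lambda_i+\sum_{j\neq i}\mat{H}_{ji}\mat{T}_j\mat{H}_{ji}^T.
\end{gather*}
\end{lemma}
\begin{proof}
We use nats in this proof. All entropies above are finite. Consider the following $3K$ smooth functions of positive definite $\mat{T}_1,\dots,\mat{T}_K$:
\begin{gather*}
f_j=h(S_j|U)-h_G(\mat{T}_j),\qquad f_i'=h_G(\boldsymbol\Gamma_i)-h(V_i|U),\\
f_j''=\tr\mat{T}_j-\E\|S_j\|^2.
\end{gather*}
On a sublevel set of their maximum, the traces are bounded above and the determinants are bounded away from zero. Hence the maximum attains its smallest value $f^*$, and we must show that $f^*\leq0$.

At a minimizer, some convex combination of the gradients of the functions equal to $f^*$ vanishes. Call its weights $\mu_j,\nu_i,\lambda_j\geq0$. Then $f^*=\sum_j(\mu_jf_j+\nu_jf_j'+\lambda_jf_j'')$ and
\begin{equation}
\label{KKT}
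\mu_j\mat{T}_j^{-1}-\sum_{i\neq j}\nu_i\mat{H}_{ji}^T\boldsymbol\Gamma_i^{-1}\mat{H}_{ji}=2\lambda_j\mat{I}.
\end{equation}
Condition on $U=u$ and subtract the conditional means. The $S_j$ are then independent and centered. We claim that
\begin{equation}
\label{Divergence}
\sum_i\nu_iD\big(V_i\|\mathcal{N}(0,\boldsymbol\Gamma_i)\big)\leq\sum_j\mu_jD\big(S_j\|\mathcal{N}(0,\mat{T}_j)\big).
\end{equation}

For a centered vector $\Xi$ with finite second moments, let $\Xi_s=e^{-s}\Xi+\sqrt{1-e^{-2s}}Z$ with an independent standard Gaussian $Z$. Let $p_s$ be its density and $\omega(\Xi_s)=\nabla\ln p_s(\Xi_s)+\Xi_s$ its relative score, which has mean zero. The integrated de Bruijn identity \cite[Ch.~5]{BGL} states that
$$D\big(\Xi\|\mathcal{N}(0,\mat{I})\big)=\int_0^\infty\E\|\omega(\Xi_s)\|^2\,ds.$$
Let $\Xi$ have the independent blocks $\mat{T}_j^{-1/2}S_j$, $j\neq i$, and $\boldsymbol\Lambda_i^{-1/2}Z_i'$. Then $\boldsymbol\Gamma_i^{-1/2}V_i=\mat{O}_i\Xi$, where $\mat{O}_i$ has orthonormal rows and its $j$th block is $\mat{O}_{ji}=\boldsymbol\Gamma_i^{-1/2}\mat{H}_{ji}\mat{T}_j^{1/2}$. Thus $(\mat{O}_i\Xi)_s$ has the law of $\mat{O}_i\Xi_s$. This is a marginal of $\Xi_s$ in an orthonormal basis, so its score is $\E[\mat{O}_i\omega(\Xi_s)|\mat{O}_i\Xi_s]$. The blocks $\omega_j=\omega((\mat{T}_j^{-1/2}S_j)_s)$ of $\omega(\Xi_s)$ are independent and centered, and the block belonging to $Z_i'$ is zero. Jensen's inequality gives
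\begin{align*}
\sum_i\nu_i\E\big\|\omega\big((\boldsymbol\Gamma_i^{-1/2}V_i)_s\big)\big\|^2&\leq\sum_i\nu_i\sum_{j\neq i}\E\|\mat{O}_{ji}\omega_j\|^2\\
&\leq\sum_j\mu_j\E\|\omega_j\|^2.
\end{align*}
The last step uses $\sum_{i\neq j}\nu_i\mat{O}_{ji}^T\mat{O}_{ji}\preceq\mu_j\mat{I}$, which follows from (\ref{KKT}). Integration over $s$ proves (\ref{Divergence}).

Let $\mat{K}_j$ be the covariance of $S_j$ given $U=u$. The divergences of $S_j$ and $V_i$ in (\ref{Divergence}) are, respectively,
\begin{align*}
&h_G(\mat{T}_j)-h(S_j|u)+\tfrac12\tr\big(\mat{T}_j^{-1}(\mat{K}_j-\mat{T}_j)\big),\\
&h_G(\boldsymbol\Gamma_i)-h(V_i|u)+\tfrac12\sum_{j\neq i}\tr\big(\mat{H}_{ji}^T\boldsymbol\Gamma_i^{-1}\mat{H}_{ji}(\mat{K}_j-\mat{T}_j)\big).
\end{align*}
Insert these, use (\ref{KKT}), and average over $u$. This yields
$$\sum_j(\mu_jf_j+\nu_jf_j')\leq\sum_j\lambda_j\E\tr(\mat{K}_j-\mat{T}_j)\leq-\sum_j\lambda_jf_j'',$$
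that is, $f^*\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Upper}]
Fix a code of length $n$, and let $\epsilon_n\to0$ be the term from Fano's inequality.

\emph{Step 1: Genie signals.} Let $S_j(k)=X_j(k)+\tilde Z_j(k)$, where the $\tilde Z_j(k)\sim\mathcal{N}(0,\mat{D}_j/(4\kappa))$ are independent of each other and of the messages. Write $S=(S_1,\dots,S_K)$. Fix a destination $i$. By (\ref{Separation}), (\ref{Strength}) and $\|\mat{G}_j\mat{D}_j^{1/2}\|\leq1$,
$$\Big\|\sum_j\mat{G}_j\mat{D}_j^{\frac12}x_j\Big\|^2+\Big\|\sum_{j\neq i}\mat{H}_{ji}\mat{D}_j^{\frac12}x_j\Big\|^2\leq2\kappa\sum_j\|x_j\|^2.$$
So the pair $(\sum_j\mat{G}_j\tilde Z_j,\sum_{j\neq i}\mat{H}_{ji}\tilde Z_j)$ has covariance at most $\mat{I}/2$. We may therefore realize $(Z_r,Z_i)$ as this pair plus an independent Gaussian pair $(Z_r',Z_i')$, i.i.d.\ in time, whose covariance is at least $\mat{I}/2$. Then
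\begin{equation}
\label{Coupling}
Y_r=\sum_j\mat{G}_jS_j+Z_r',\quad Y_i=\mat{H}_{ii}X_i+\mat{F}_iX_r+V_i,
\end{equation}
where $V_i=\sum_{j\neq i}\mat{H}_{ji}S_j+Z_i'$. The joint law of the messages, the inputs, $Y_r^n$ and $Y_i^n$ is unchanged. The construction is made separately for each $i$, but the law of $S^n$ does not depend on $i$.

Let $\tau$ be independent and uniform on $\{1,\dots,n\}$, and let $U=(\tau,S^{\tau-1})$. The sequences $S_j^n$ are independent, and the $X_j(\tau)$ are conditionally independent given $U$. Define
\begin{align*}
\hat r_j&=\tfrac1nI(W_j;S_j^n)=h(S_j(\tau)|U)-h_G(\mat{D}_j/(4\kappa)),\\
\hat J_i&=h(V_i(\tau)|U)-h(Z_i),
\end{align*}
where $h(Z_i)$ is the entropy of one noise vector.

\emph{Step 2: Causality.} Let $\Omega_k$ collect $S$, $Z_r'$ and $Z_i'$ up to time $k-1$. By (\ref{Coupling}), $\Omega_k$ determines $Y_r^{k-1}$ and hence $X_r^k$. Together with $W_i$ it determines $Y_i^{k-1}$. Therefore
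\begin{align}
h(Y_i^n|W_i,S_i^n)&\geq\sum_kh(V_i(k)|W_i,S_i^n,\Omega_k)\nonumber\\
&=\sum_kh(V_i(k)|S^{k-1})\nonumber\\
&=n\big(\hat J_i+h(Z_i)\big).\label{Causal}
\end{align}
The first equality holds since $(V_i(k),(S_j^{k-1})_{j\neq i})$ is independent of $W_i$, $S_i^n$ and the past of $(Z_r',Z_i')$, taken together.

\emph{Step 3: Received power.} Put $\xi_i=\boldsymbol\Pi_i(X_r+\sum_{j\neq i}\mat{B}_{ji}X_j)$. Then
\begin{align*}
Y_i&=\mat{H}_{ii}X_i+\mat{F}_i\xi_i+Z_i,\\
Y_i-\mat{H}_{ii}S_i&=-\mat{H}_{ii}\tilde Z_i+\mat{F}_i\xi_i+Z_i.
\end{align*}
In both lines, $Z_i(k)$ is independent of the other two terms at time $k$. Define
$$q_i=\frac{1}{4\kappa n}\sum_k\tr\operatorname{Cov}(\xi_i(k)).$$
We use $\operatorname{Cov}(A+B)\preceq2\operatorname{Cov}(A)+2\operatorname{Cov}(B)$. With the independence of the sources, Lemma~\ref{Lemma:ZF} and (\ref{Strength}), it gives $4\kappa\sum_iq_i\leq2\kappa+2\kappa$. Thus $\sum_iq_i\leq1$. It also shows that the time average of $\operatorname{Cov}(Y_i(k))$ is at most $\mat{I}+8\kappa(\mat{H}_{ii}\mat{H}_{ii}^T+q_i\mat{F}_i\mat{F}_i^T)$. The same holds for $Y_i-\mat{H}_{ii}S_i$ with $\mat{H}_{ii}\mat{D}_i\mat{H}_{ii}^T$ in place of $\mat{H}_{ii}\mat{H}_{ii}^T$. By the Gaussian maximum entropy property, the concavity of $\log\det$, and (\ref{Scaling}),
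\begin{align*}
\tfrac1nh(Y_i^n)-h(Z_i)&\leq b_i+\tfrac M2\log(8\kappa),\\
\tfrac1nh(Y_i^n|S_i^n)-h(Z_i)&\leq c_i+\tfrac M2\log(8\kappa).
\end{align*}

\emph{Step 4: Three bounds per user.} We bound $n(R_i-\epsilon_n)$ first by $I(W_i;Y_i^n)$ and then by $I(W_i;S_i^n,Y_i^n)$. Since $h(Y_i^n|W_i)\geq h(Y_i^n|W_i,S_i^n)$, Step 3 and (\ref{Causal}) give
\begin{align}
R_i-\epsilon_n&\leq b_i-\hat J_i+\tfrac M2\log(8\kappa),\label{BoundB}\\
R_i-\epsilon_n&\leq c_i+\hat r_i-\hat J_i+\tfrac M2\log(8\kappa).\label{BoundC}
\end{align}
Next, give $(S^n,Z_r'^n)$ to destination $i$. This carries $n\hat r_i$ bits about $W_i$ and determines $X_r^n$. After the known terms are removed, $Y_i$ becomes $Z_i'-\mat{H}_{ii}\tilde Z_i$. Hence
\begin{align*}
\tfrac1nI(W_i;Y_i^n|S^n,Z_r'^n)&\leq h(Z_i'-\mat{H}_{ii}\tilde Z_i|Z_r')-h(Z_i'|Z_r')\\
&\leq C\big(\mat{H}_{ii}\mat{D}_i\mat{H}_{ii}^T/(2\kappa)\big),
\end{align*}
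because $\operatorname{Cov}(Z_i'|Z_r')\succeq\mat{I}/2$. It follows that
\begin{equation}
\label{BoundA}
R_i-\epsilon_n\leq a_i+\hat r_i.
\end{equation}

\emph{Step 5: Gaussian comparison.} Apply Lemma~\ref{Lemma:Gauss} to the signals at time $\tau$. As $\tr\mat{T}_j\leq1+M/4\leq2M$, the matrices $\mat{P}_j=\mat{T}_j/(2M)$ satisfy $\mat{P}_j\preceq\mat{I}$. We get
\begin{align*}
\hat r_j&\leq\tfrac12\log\det\big(8M\kappa(\mat{P}_j+\mat{P}_j^{\frac12}\mat{G}_j^T\mat{G}_j\mat{P}_j^{\frac12})\big)\\
&\leq r_j+\tfrac M2\log(8M\kappa).
\end{align*}
Moreover, $\boldsymbol\Lambda_i\succeq\mat{I}/2$ and $\mat{T}_j\succeq\mat{P}_j$ give $\hat J_i\geq J_i-M/2$. Inserting these in (\ref{BoundB})--(\ref{BoundA}) yields $R_i-\epsilon_n\leq\rho_i(\zeta)+\Delta_1$ for all $i$. The set of power allocations is compact and $\rho_i$ is continuous, so we may let $n\to\infty$ and take the closure.
\end{proof}

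\section{An Achievable Rate Region}

Let the relay be $\kappa$-regular, and fix a power allocation $\zeta$. Put
$$\varepsilon=\frac{1}{4M\kappa^2},\qquad\theta_i=\sum_{j\neq i}\|\mat{B}_{ji}\|^2.$$
Then $\sum_i\theta_i\leq\kappa$ and $\sum_{j\neq i}\mat{H}_{ji}\mat{H}_{ji}^T\preceq\theta_i\mat{F}_i\mat{F}_i^T$.

Transmission takes $N$ blocks of length $n$. In block $t<N$, source $i$ has a cooperative message $m_{i,c}(t)$ of rate $R_{i,c}$, which the relay will decode, and a private message $m_{i,p}(t)$ of rate $R_{i,p}$. The relay produces a description index $l_i(t)$ of rate $R_{i,d}$. The messages of blocks $0$ and $N$, and $l_i(0)$, are fixed and known to all nodes.

For each block and each user, we draw four new independent codebooks with i.i.d.\ symbols:
\begin{align*}
x_{i,c}\big(m_{i,c}(t)\big)&\sim\mathcal{N}(0,\varepsilon\mat{P}_i/8),\\
x_{i,p}\big(m_{i,p}(t)\big)&\sim\mathcal{N}(0,\varepsilon\mat{D}_i),\\
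u_i\big(m_{i,c}(t-1)\big)&\sim\mathcal{N}(0,\varepsilon\mat{I}),\\
v_i\big(m_{i,c}(t-1),l_i(t-1)\big)&\sim\mathcal{N}(0,\varepsilon(q_i+\theta_i)\boldsymbol\Pi_i).
\end{align*}
Source $i$ sends $x_{i,c}+x_{i,p}+u_i$. The relay sends $\Phi(w_1,\dots,w_K)$ from Lemma~\ref{Lemma:ZF}, where $w_i=v_i-\sum_{j\neq i}\mat{B}_{ji}u_j$.

We analyze the idealized system in which every node is supplied with the correct values of its earlier decisions and reconstructions. If no step fails there, the actual system behaves identically. Probabilities are averaged over the codebooks and over the dithers introduced below. The indices used in block $t$ are independent of the codebooks of that block, so the transmitted codewords are independent i.i.d.\ Gaussian sequences.

The mean power of a source is at most $3\varepsilon M\leq3/4$. That of the relay is at most $\kappa\varepsilon M\sum_i(q_i+2\theta_i)\leq3/4$. A node whose block would exceed unit power stays silent, and we count this as an error. Its probability vanishes as $n\to\infty$.

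At the end of block $t$, the relay subtracts $\sum_j\mat{G}_ju_j$ and applies $\mat{L}_i$. It obtains $\mat{G}_ix_{i,c}$ in Gaussian noise $\mat{G}_ix_{i,p}+\mat{L}_iz_r$ of covariance at most $2\kappa\mat{I}$. By (\ref{Scaling}), it can decode $m_{i,c}(t)$ if $R_{i,c}=0$ or
\begin{equation}
\label{RelayConstraint}
R_{i,c}<r_i-\delta_1,\qquad\delta_1\triangleq\tfrac M2\log(64M\kappa^3).
\end{equation}

The relay now knows the interference $\phi_i=\sum_{j\neq i}\mat{H}_{ji}x_{j,c}$ that destination $i$ has just received. Its covariance is
$$\boldsymbol\Psi_i=\frac\varepsilon8\sum_{j\neq i}\mat{H}_{ji}\mat{P}_j\mat{H}_{ji}^T\preceq\frac{\varepsilon\theta_i}{8}\mat{F}_i\mat{F}_i^T.$$
The relay expands each symbol of $\phi_i$ in an eigenbasis of $\boldsymbol\Psi_i$. Components of variance $\lambda<1$ are reconstructed as zero. Components of variance $\lambda\geq1$ are quantized uniformly with step $\sqrt{12}$ and independent subtractive dithers. The error $e$ of such a quantizer is uniform, has unit variance, and is independent of its input $x$. The entropy of its output given the dither is $I(x;x+e)$ \cite{ZF}, which is at most
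$$\tfrac12\log\big(\tfrac{\pi e}{6}(1+\lambda)\big)<\tfrac12\log(1+2\lambda).$$
By lossless source coding, an index $l_i(t)$ of rate
\begin{equation}
\label{DescriptionRate}
R_{i,d}=C(2\boldsymbol\Psi_i)\leq\min\big\{J_i,\ C(\varepsilon\theta_i\mat{F}_i\mat{F}_i^T/4)\big\}
\end{equation}
thus specifies the reconstruction $\hat\phi_i$, with vanishing failure probability. The residual $\phi_i-\hat\phi_i$ is i.i.d.\ in time and has covariance at most $\mat{I}$.

The destinations decode backwards. When destination $i$ reaches block $t$, it knows $m_{i,c}(t)$ and $\hat\phi_i$ from block $t+1$. For $t=N$ it computes them from the fixed messages. The relay has neutralized every $u_j$ with $j\neq i$. After subtracting $\mat{H}_{ii}x_{i,c}+\hat\phi_i$, the destination is therefore left with
$$\tilde y_i=\mat{H}_{ii}u_i+\mat{H}_{ii}x_{i,p}+\mat{F}_iv_i+\tilde z_i,$$
where $\tilde z_i=(\phi_i-\hat\phi_i)+\sum_{j\neq i}\mat{A}_{ji}\mat{G}_jx_{j,p}+z_i$. This noise is i.i.d.\ and independent of the codebooks of user $i$ in this block. Its covariance is at most $(2+\varepsilon\kappa)\mat{I}\preceq3\mat{I}$.

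The destination decodes $(m_{i,c}(t-1),l_i(t-1),m_{i,p}(t))$ by joint typicality. For a Gaussian input, Gaussian noise minimizes the mutual information among all independent noises of the same covariance \cite{DC}. We may thus replace $\tilde z_i$ by $\mathcal{N}(0,3\mat{I})$ when bounding the mutual informations below. Put $\delta_2=\frac M2\log(3/\varepsilon)=\frac M2\log(12M\kappa^2)$. The wrong triples are of four kinds.
\begin{enumerate}
\item Only $l_i$ is wrong. The relevant information is $I(v_i;\tilde y_i|u_i,x_{i,p})\geq C(\varepsilon\theta_i\mat{F}_i\mat{F}_i^T/3)$. By (\ref{DescriptionRate}) it exceeds $R_{i,d}$ whenever $R_{i,d}>0$.
\item Only $m_{i,p}$ is wrong. Here $I(x_{i,p};\tilde y_i|u_i,v_i)\geq a_i-\delta_2$ must exceed $R_{i,p}$.
\item Both are wrong and $m_{i,c}$ is correct. Here $I(x_{i,p},v_i;\tilde y_i|u_i)\geq c_i-\delta_2$ must exceed $R_{i,p}+R_{i,d}$.
\item $m_{i,c}$ is wrong, so that both $u_i$ and $v_i$ are wrong. Whether or not $m_{i,p}$ is correct, the information is at least $I(u_i,v_i;\tilde y_i|x_{i,p})\geq b_i-\delta_2$. It suffices that this exceeds $R_{i,c}+R_{i,p}+R_{i,d}$.
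\end{enumerate}
An index of rate zero cannot be wrong. Since $R_{i,d}\leq J_i$, decoding is reliable provided that
\begin{align}
R_{i,p}&<\min\{a_i,c_i-J_i\}-\delta_2&&\text{if }R_{i,p}>0,\label{PrivateConstraint}\\
R_{i,c}+R_{i,p}&<b_i-J_i-\delta_2&&\text{if }R_{i,c}>0.\label{TotalConstraint}
\end{align}
This leads to the following theorem.

\begin{theorem}
\label{Thm:Lower}
Let the relay be $\kappa$-regular. For every power allocation $\zeta$, the tuple with entries $(\rho_i(\zeta)-\Delta_2)^+$ belongs to $\mathcal{C}$, where $\Delta_2\triangleq\frac M2\log(768M^2\kappa^5)$.
\end{theorem}
\begin{proof}
Note that $\Delta_2=\delta_1+\delta_2$. A user with $\rho_i\leq\Delta_2$ takes $R_{i,c}=R_{i,p}=0$. For any other user, let $0<R_i<\rho_i-\Delta_2$. Denote the right sides of (\ref{RelayConstraint}) and (\ref{PrivateConstraint}) by $x$ and $y$. By (\ref{Rho}), $R_i<x+y$. Make the whole message private if $x\leq0$ and cooperative if $y\leq0$. Otherwise split $R_i$ in the proportion $x:y$. Then (\ref{RelayConstraint}), (\ref{PrivateConstraint}) and (\ref{TotalConstraint}) hold wherever they are required.

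For fixed $N$, the union bound shows that the average error probability vanishes as $n\to\infty$. Hence it vanishes for some fixed codebooks and dithers. The rates are $R_i(N-1)/N$, and we let $N\to\infty$.
\end{proof}

\section{Single-Antenna Users and the Symmetric IC-FDR}

For $M=1$ the power allocation can be eliminated. Write $h_{jr}=\|\mat{G}_j\|$ and $h_{ri}=\|\mat{F}_i\|$, so that $a_i=C(h_{ii}^2/(1+h_{ir}^2))$. Define
\begin{gather*}
\bar b_i=C(h_{ii}^2+h_{ri}^2),\qquad\bar c_i=C\left(\frac{h_{ii}^2}{1+h_{ir}^2}+h_{ri}^2\right),\\
\bar r_i=C(h_{ir}^2),\qquad\ell_{ji}=C(h_{jr}^2/h_{ji}^2),
\end{gather*}
with $\ell_{ji}=\infty$ if $h_{ji}=0$. Let $\mathcal{P}\subset\mathbb{R}^K$ be given by three families of inequalities. The first is
\begin{equation}
\label{Single}
R_i\leq\min\{a_i+\bar r_i,\bar b_i\}.
\end{equation}
For every path $j_1,\dots,j_k$ with $k\geq2$, with $j_1,\dots,j_{k-1}$ distinct, and with $j_k\neq j_{k-1}$,
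\begin{equation}
\label{Path}
\sum_{s=1}^kR_{j_s}\leq a_{j_1}+\sum_{s=2}^{k-1}\bar c_{j_s}+\bar b_{j_k}+\sum_{s=1}^{k-1}\ell_{j_sj_{s+1}}.
\end{equation}
For every cycle of $k\geq2$ distinct users, with $j_{k+1}=j_1$,
\begin{equation}
\label{Cycle}
\sum_{s=1}^kR_{j_s}\leq\sum_{s=1}^k\big(\bar c_{j_s}+\ell_{j_sj_{s+1}}\big).
\end{equation}
For $k=2$, (\ref{Path}) and (\ref{Cycle}) correspond term by term to Lemma~\ref{Lemma:CS} and (\ref{CSTwo}).

\begin{theorem}
\label{Thm:Scalar}
Let $M=1$ and let the relay be $\kappa$-regular. If $R\in\mathcal{C}$, then the tuple with entries $R_i-3.5-\log\kappa$ belongs to $\mathcal{P}$. If $R\in\mathcal{P}$, then the tuple with entries $(R_i-5.5-\log K-3\log\kappa)^+$ belongs to $\mathcal{C}$.
\end{theorem}
\begin{proof}
As the scalar $P_j$ ranges over $[0,1]$, $r_j$ ranges over $[0,\bar r_j]$. Put $\tilde J_i=\max_{j\neq i}(r_j-\ell_{ji})^+$. For $h_{ji}\neq0$ we have $h_{ji}^2\leq\kappa h_{jr}^2$, and so
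$$\frac{h_{ji}^2P_j}{1+\kappa}\leq\frac{h_{ji}^2(1+h_{jr}^2P_j)}{h_{ji}^2+h_{jr}^2}=2^{2(r_j-\ell_{ji})}\leq1+h_{ji}^2P_j.$$
Hence $\tilde J_i\leq J_i\leq\tilde J_i+\frac12\log(2K\kappa)$. Let $\tilde\rho_i$ be (\ref{Rho}) with $\bar b_i,\bar c_i,\tilde J_i$ in place of $b_i,c_i,J_i$. Then $\rho_i\leq\tilde\rho_i$ for every choice of the $q_i$, and $\rho_i\geq\tilde\rho_i-\frac12\log(2K^2\kappa)$ for $q_i=1/K$. By Theorems~\ref{Thm:Upper} and~\ref{Thm:Lower}, it remains to show that $R\in\mathcal{P}$ if and only if some choice of $r_j\in[0,\bar r_j]$ gives $R_i\leq\tilde\rho_i$ for all $i$.

Given such a choice, (\ref{Single}) is clear. Moreover, $R_i\leq a_i+r_i$, and for $j\neq i$,
$$R_i\leq\bar b_i-r_j+\ell_{ji},\qquad R_i\leq\bar c_i+r_i-r_j+\ell_{ji}.$$
Summing along a path or a cycle cancels the $r_j$ and gives (\ref{Path}) and (\ref{Cycle}).

For the converse we use a potential argument, as in \cite{TIN}. Let $R\in\mathcal{P}$, and let $x_i$ be the maximum of
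$$R_{j_1}-a_{j_1}+\sum_{s=2}^k\big(R_{j_s}-\bar c_{j_s}-\ell_{j_{s-1}j_s}\big)$$
over all sequences of $k\geq1$ distinct users ending in $j_k=i$. By (\ref{Cycle}), deleting a cycle from a sequence does not decrease this sum. Hence, for $j\neq i$,
$$x_i\geq R_i-a_i,\qquad x_i\geq x_j+R_i-\bar c_i-\ell_{ji}.$$
By (\ref{Path}), we also have $R_i+x_j-\ell_{ji}\leq\bar b_i$. If $x_i$ is attained with $k\geq2$, this gives $x_i\leq\bar b_i-\bar c_i\leq\bar r_i$. If it is attained with $k=1$, then $x_i\leq\bar r_i$ by (\ref{Single}). So we may take $r_i=x_i^+$. As $\ell_{ji}\geq0$, we have $\tilde J_i=\max_{j\neq i}(x_j-\ell_{ji})^+$. The inequalities above, together with $R_i\leq\bar b_i$ and $a_i\leq\bar c_i$, now give $R_i\leq\tilde\rho_i$.
\end{proof}

The polyhedron $\mathcal{P}$ depends only on the magnitudes of the links. With a $\kappa$-regular relay, the signs and the arithmetic nature of the gains therefore affect the capacity by $O(\log(K\kappa))$ bits per user at most.

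\begin{corollary}
\label{Cor:GDoF}
Let $M=1$, $h_{ii}^2=P$, $h_{ji}^2=P^\alpha$ for $j\neq i$, $h_{ri}^2=P^\beta$, and $h_{jr}^2=P^\gamma$, where $0\leq\alpha\leq\min\{\beta,\gamma\}$. Suppose that separation holds with a constant independent of $P$. For every $K$ and all signs of the gains, the largest symmetric rate is $\frac d2\log P+O(1)$ as $P\to\infty$, where
\begin{align*}
d=\min\Big\{&\max\{1,\min\{\beta,\gamma\}\},\ \max\{1,\beta+\gamma\}-\alpha,\\
&\tfrac12\big(\max\{1,\beta\}+\max\{1,\gamma\}-\alpha\big)\Big\}.
\end{align*}
\end{corollary}
\begin{proof}
For $P\geq1$, condition (\ref{Strength}) holds with the constant $K^2$. Up to bounded terms, $a_i,\bar b_i,\bar c_i,\bar r_i,\ell_{ji}$ equal $\frac12\log P$ times $(1-\gamma)^+$, $\max\{1,\beta\}$, $\max\{1-\gamma,\beta\}$, $\gamma$, $\gamma-\alpha$. The three terms of $d$ come from (\ref{Single}), (\ref{Cycle}), and (\ref{Path}) with $k=2$. Longer paths give convex combinations of the last two.
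\end{proof}

The cases $\alpha=\gamma=1$ with $\beta=1$ and $\beta=2$ recover the two DoF results of \cite{TN}. For $\alpha=\beta=\gamma<1$, we get $d=\min\{\max\{\alpha,1-\alpha\},1-\alpha/2\}$. This is the two-user curve of \cite{ETW}, which is now attained by each of $K$ users with a bounded loss and without an outage set.

\section{Gap Analysis}

\subsection{Regular relays}

Theorems~\ref{Thm:Upper} and~\ref{Thm:Lower} involve the same functions $\rho_i$, and $\Delta_1+\Delta_2=\frac M2\log(3\cdot2^{15}M^3\kappa^7)$. This proves the main result.

\begin{theorem}
\label{Thm:Gap}
Consider a $K$-user IC-FDR with at most $M$ antennas per source and destination, and a $\kappa$-regular relay. Let
$$\bar{\mathcal{R}}\triangleq\bigcup_\zeta\big\{R:\ 0\leq R_i\leq\rho_i(\zeta)+\Delta_1\text{ for all }i\big\}.$$
Then $\mathcal{C}\subset\bar{\mathcal{R}}$. Moreover, for every $R\in\bar{\mathcal{R}}$, the tuple with entries $(R_i-\Delta)^+$ belongs to $\mathcal{C}$, where
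$$\Delta=\frac M2\,(17+3\log M+7\log\kappa).$$
\end{theorem}

In particular, for any fixed channel in which $[\mat{G}_1\cdots\mat{G}_K]$ and $[\mat{F}_1^T\cdots\mat{F}_K^T]$ have full column rank, the gap stays bounded as a common transmit power grows.

The parameter $\kappa$ need not grow with $K$. As an example, take single-antenna sources of power $P$ and a relay of power $KP$ with $Q\geq2K$ antennas. Before normalization, let the cross gains be at most one in magnitude, and let the relay coefficients be independent $\mathcal{N}(0,1)$. With probability at least $1-2e^{-s^2/2}$, the singular values of a $Q\times K$ standard Gaussian matrix are within $\sqrt K+s$ of $\sqrt Q$ \cite{Vershynin}. For $s=\sqrt Q/10$, the singular values and hence the column norms lie in $[0.19\sqrt Q,1.81\sqrt Q]$. So with probability at least $1-4e^{-Q/200}$, the relay is $100$-regular for all $P$ and all direct gains.

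\subsection{Weak relays and small relays}

If either condition of Definition~\ref{Def:Regular} is removed, the dependence on the arithmetic of the gains returns.

\begin{theorem}
\label{Thm:Necessary}
Let $K\geq3$ and $M=1$. Let $C_\Sigma(x,P)$ be the sum capacity when all cross gains are $\sqrt P$ and all direct gains are $x\sqrt P$. For an irrational algebraic number $x$, put
$$\eta=\limsup_{P\to\infty}\frac{C_\Sigma(x,P)-C_\Sigma(1,P)}{\log P}.$$
\begin{enumerate}
\item If $Q=K$ and $\mat{G}_i=\mat{F}_i^T$ is the $i$th unit vector, then $\eta\geq(K-2)/4$. For $P\geq1$, this relay is $K^2P$-regular.
\item If the $\mat{G}_i$ and $\mat{F}_i^T$ are $\sqrt P$ times arbitrary fixed vectors in $\mathbb{R}^Q$, then $\eta\geq(K-2Q-2)/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
A fully connected real IC with rational cross gains and irrational algebraic direct gains has $K/2$ DoF \cite{EO}. With the relay silent, this gives $\limsup C_\Sigma(x,P)/\log P\geq K/4$.

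Now let all direct gains be $\sqrt P$. Let $\mat{H}$ be $\sqrt P$ times the all-ones matrix, and let $\mat{F}$ have the rows $\mat{F}_i$. The total input power is at most $K+1$, so the cut around the destinations gives
$$C_\Sigma(1,P)\leq C\big((K+1)(\mat{H}\mat{H}^T+\mat{F}\mat{F}^T)\big).$$
Since $\mat{H}$ has rank one, this is at most $\frac12\log P+O(1)$ in the first case and $\frac{Q+1}{2}\log P+O(1)$ in the second. The regularity claim is immediate from Definition~\ref{Def:Regular}.
\end{proof}

The number $x$ can be arbitrarily close to one. Consider any approximation of the capacity that changes by a bounded amount when the direct gains are multiplied by $x$, as (\ref{Rho}) does. By the first part, its worst-case gap per user is at least $(\frac{K-2}{4K}-o(1))\log\kappa$ along a sequence $\kappa\to\infty$, even under perfect separation. The order $\log\kappa$ in Theorem~\ref{Thm:Gap} is thus optimal for such approximations. By the second part, none of them has a bounded gap if $Q<K/2-1$, even when the relay satisfies the strength condition.

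\section{Conclusion}

We have characterized the capacity region of the $K$-user MIMO IC-FDR with a $\kappa$-regular relay to within $O(M\log(2M\kappa))$ bits per user, for arbitrary direct links. The region is governed by one trade-off: a source can inform the relay only through a signal that the relay cannot predict, and hence cannot neutralize in time. For single-antenna users, this trade-off gives path and cycle inequalities that extend the two bounds of \cite{CS}. We have not settled whether a constant-gap formula exists for single-antenna users when the relay has at least $K/2-1$ but fewer than $K$ antennas.

\end{document}
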